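# Dimension-Free Harmonic Sampling: Lipschitz Flows on Compact Symmetric Spaces under a Hessian Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic Sampling turns uniform noise on a compact manifold into exact samples of a density $e^V$ by reversing the heat flow. Its motivating application is lattice gauge theory, where the dimension is enormous and the existing guarantees degenerate. We prove a dimension-free guarantee, analogous to Caffarelli's contraction theorem. On every compact Einstein symmetric space of positive Ricci curvature, the single condition $\nabla^2V\le \mathrm{Ric}/10$ makes the Harmonic Sampling map $4$-Lipschitz. For $SU(N)$ lattice Yang–Mills theory in $d$ dimensions with 't Hooft-scaled coupling $|\beta|\le 1/(32(d-1))$, the map is an exact, gauge-equivariant, bi-Lipschitz and exponentially local trivializing map. Its constants depend on neither $N$ nor the volume. On hyperspheres, a nonlinear variant of the flow covers the whole Bakry–Émery range: if $\nabla^2V\le\theta\,\mathrm{Ric}$ with $\theta<1$, the target is a $C(1-\theta)^{-1/2}$-Lipschitz image of the uniform measure, with $C$ absolute. This range and this exponent are optimal among dimension-free bounds.

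## 1. Introduction

Flow-based samplers represent a distribution as the image of a simple prior under a smooth map. In lattice field theory the prior is Haar measure on a product of compact groups, and the map is usually learned (Boyda et al., 2021). Katsman & Gilbert (2026) observed that no learning is needed in principle, since the reversed heat flow is explicit in the eigenbasis of the Laplacian. They proved that this *Harmonic Sampling* flow is exact, and tested it on $S^2$, $S^3$, $SU(2)$ and $SU(3)$.

A gauge field on a link set $E$, however, lives on $SU(N)^E$, which has dimension $(N^2-1)|E|$. Its density varies by a factor exponential in that dimension, so estimates involving the minimum of the density say little. The question we study is whether the exact flow remains well conditioned and local as $N$ and $|E|$ grow.

In Euclidean space there is a definitive answer. If $\nabla^2V\le\theta<1$, the tilt of a standard Gaussian by $e^V$ is a $(1-\theta)^{-1/2}$-Lipschitz image of that Gaussian (Caffarelli, 2000; Kim & Milman, 2012). The heat-flow proof uses preservation of log-concavity. Curvature obstructs this argument in two ways: it feeds both the squared score and a trace of the Hessian back into the Hessian.

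We control the two terms together. The score enters only through its *Jacobi operator*, whose norm can stay bounded while the length of the score diverges. The dissipation of this operator under the heat flow then absorbs the trace term.

Our contributions are the following.

(i) On compact symmetric spaces with $\mathrm{Ric}=\kappa g$ and $\kappa>0$, we give an explicit dimension-free Lipschitz bound for Harmonic Sampling (Theorem 1). It applies in particular whenever $\nabla^2V\le\mathrm{Ric}/10$. Under a two-sided weighted Hessian bound, we also obtain locality and stability on products (Theorem 2).

(ii) On hyperspheres, we use a fast diffusion to obtain the optimal order of the Lipschitz constant throughout the range $\nabla^2V\le\theta\,\mathrm{Ric}$, $\theta<1$ (Theorem 3).

(iii) For $SU(N)$ lattice Yang–Mills theory with $|\beta|\le1/(32(d-1))$, we show that Harmonic Sampling is bi-Lipschitz and exponentially local, uniformly in $N$ and the volume (Theorem 4).

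## 2. Related Work

**Lipschitz Transport in Euclidean Space** Caffarelli (2000) proved his theorem for the optimal transport map. Kim & Milman (2012) proved a version for the reversed heat flow, and we use their reduction to an upper bound on the Hessian of the log-density. Recent Euclidean developments include Stéphanovitch (2026) and Chaintron & Picco (2026).

**Lipschitz Transport on Manifolds** Curved analogues of Caffarelli's theorem were proposed by Milman (2018) and Beck & Jerison (2021). Fathi et al. (2024a) found obstructions to exact contractions on the hemisphere. The results closest to ours are those of Fathi et al. (2024b) and López-Rivera (2025), who treat heat-flow maps for log-Lipschitz densities. Their bounds grow at least exponentially in $\sup|\nabla V|^2/\kappa$. Under our hypotheses this quantity can be proportional to the dimension, and for gauge fields it has order $\beta^2N^2|E|$. We know of no earlier dimension-free bound on spheres or compact groups that assumes only an upper bound on the Hessian.

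**Trivializing Maps and Lattice QFT** Lüscher (2010) constructed trivializing maps on finite lattices. Chamness et al. (2026) study the volume dependence of perturbative truncations in the $O(3)$ model. Diffusion models for $SU(N)$ learn the score of the heat flow considered here (Komijani et al., 2026; Aarts et al., 2026). Shen et al. (2023) verified the Bakry–Émery condition for $|\beta|<1/(16(d-1))$ and deduced functional inequalities and a mass gap. We use their Hessian estimate in block form. Large-$N$ transport near the Gaussian was developed by Guionnet & Shlyakhtenko (2014).

**Maximum Principles** The evolution of the log-Hessian underlies the matrix Harnack inequality of Hamilton (1993). That inequality is a lower bound, for which the Jacobi term has a favorable sign, whereas we need an upper bound. Our argument on spheres draws on preservation of root-concavity for nonlinear diffusions (Daskalopoulos et al., 2001) and on the refined tensor maximum principle of Andrews (2007).

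## 3. Background

### 3.1. Symmetric Spaces

Throughout, $(\mathcal M,g)$ is a compact connected Riemannian symmetric space with $\mathrm{Ric}=\kappa g$ and $\kappa>0$. Its uniform probability measure is $\mu$. Examples are $S^n$ for $n\ge2$, compact simple Lie groups with a bi-invariant metric, and products of any number of copies of one such space.

The curvature tensor $R$ is parallel and the sectional curvature is nonnegative (Helgason, 1978). Our sign convention is $R(v,w,w,v)\ge0$. We identify symmetric bilinear forms with self-adjoint operators. The *Jacobi operator* of a tangent vector $w$ is defined by
$$J_w(v,v)=R(v,w,w,v).$$
On the unit sphere, $\|J_w\|=|w|^2$. On a group, $J_w(v,v)=\frac14|[v,w]|^2$. On a product, $J_w$ is block diagonal, so its norm is the maximum of the norms on the factors.

### 3.2. The Harmonic Sampling Map

Let $\nu=e^V\mu$ be a probability measure with $V$ smooth. Put $u_\tau=\log(e^{\tau\Delta}e^V)$, and let $\Phi_\tau$ be the flow
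$$\partial_\tau\Phi_\tau=-\nabla u_\tau(\Phi_\tau),\qquad \Phi_0=\mathrm{id}.\tag{1}$$
By the continuity equation, $\Phi_\tau$ pushes $\nu$ to $e^{u_\tau}\mu$. All derivatives of $u_\tau$ decay exponentially, so $\Phi_\tau$ and its inverse converge smoothly as $\tau\to\infty$. The *Harmonic Sampling map* is the diffeomorphism
$$T=\lim_{\tau\to\infty}\Phi_\tau^{-1},\qquad T_\#\mu=\nu.$$
After the time change $t=e^{-\lambda_1\tau/2}$, this is the time-one map of Katsman & Gilbert (2026, Theorem 1). Adding a constant to $V$ does not change it. It also commutes with every isometry that preserves $V$, since such an isometry preserves $u_\tau$.

## 4. Methodology: Dimension-Free Harmonic Sampling

### 4.1. Measuring the Score through Curvature

An upper bound on the Hessian already controls the Jacobi operator of the gradient.

**Lemma 1** (Gradient Bound)**.** *If $\nabla^2V\le\theta\kappa g$, then $\|J_{\nabla V}\|\le(\pi\theta\kappa)^2$.*

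*Proof.* See Appendix A.1.

Write $w=\nabla u_\tau$, $H=\nabla^2u_\tau$ and $S=J_w$. For an orthonormal basis $(e_i)$, define symmetric forms
$$Q(v,v)=\sum_iR(v,e_i,He_i,v),\qquad D(v,v)=\sum_iR(v,He_i,He_i,v)\ge0.$$
Let $\mathcal D=\partial_\tau-\Delta-2\nabla_w$, where $\Delta$ acts on tensors as the connection Laplacian.

**Lemma 2** (Evolution of the Score)**.** *If $\kappa=1$, then*
$$\mathcal DH=2H^2+2S+2Q-2H,\qquad \mathcal DS=-2S-2D.\tag{2}$$
*Moreover, for every $\eta>0$,*
$$\pm2Q\le D/\eta+\eta g.\tag{3}$$

*Proof.* See Appendix A.2.

The terms $S$ and $Q$ have no Euclidean counterpart. By Eq. 3, the dissipation $-2D$ in the equation for $S$ absorbs $Q$ with no dimensional loss.

### 4.2. The Lipschitz Bound

For $\theta,s\ge0$, set
$$A=A(\theta,s)=1-\theta-2s-2s^2.$$

**Theorem 1** (Dimension-Free Harmonic Sampling)**.** *Let $\mathcal M$ be as in Section 3.1. Suppose that $A>0$ and that, everywhere on $\mathcal M$,*
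$$\nabla^2V\le\theta\kappa g,\qquad \|J_{\nabla V}\|\le s^2\kappa^2.$$
*Then $\mathrm{Lip}(T)\le A^{-1/2}$. In particular, the condition $\nabla^2V\le\mathrm{Ric}/10$ alone implies $\mathrm{Lip}(T)\le4$.*

*Proof.* See Appendix A.3.

No lower bound on the Hessian is required. As $s\to0$, the bound tends to Caffarelli's constant $(1-\theta)^{-1/2}$. Proposition 1 below shows that no choice of transport map improves this limit.

### 4.3. Locality and Stability on Products

Let $\mathcal M=\prod_j\mathcal M_j$, where every factor is as in Section 3.1 with the same $\kappa$. A *weight* is an operator $W$ that multiplies the tangent space of $\mathcal M_j$ by a constant $\omega_j>0$. Write $T_j$ for the $j$-th component of $T$.

**Theorem 2** (Weighted Bounds)**.** *Suppose that $A>0$ and that, everywhere on $\mathcal M$,*
$$\|W\,\nabla^2V\,W^{-1}\|\le\theta\kappa,\qquad\|J_{\nabla V}\|\le s^2\kappa^2.\tag{4}$$

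*(a) Both $W\,dT\,W^{-1}$ and $W\,d(T^{-1})\,W^{-1}$ have operator norm at most $A^{-1/2}$.*

*(b) If $V'$ also satisfies Eq. 4 and has Harmonic Sampling map $T'$, then for all $x$ and $j$,*
$$\omega_j\,\mathrm{dist}_{\mathcal M_j}\big(T_j(x),T_j'(x)\big)\le A^{-3/2}\kappa^{-1}\sup_{\mathcal M}|W\nabla(V-V')|.$$

*Proof.* See Appendix A.4.

## 5. Applications

### 5.1. Generation over Hyperspheres

On the unit sphere $S^n$ we have $\kappa=n-1$. The von Mises–Fisher density with concentration $(n-1)/4$ has $\theta=s=1/4$. Theorem 1 gives $\mathrm{Lip}(T)\le\sqrt8$, although the density varies by the factor $e^{(n-1)/2}$.

On spheres we can remove the curvature correction $2s+2s^2$ at the cost of an absolute constant. We replace the heat equation by the fast diffusion
$$\partial_\tau\rho=\nabla\cdot\big(\rho^{-2/(n+1)}\nabla\rho\big).\tag{5}$$

**Theorem 3** (Full Bakry–Émery Range on Spheres)**.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0\le\theta\le1$. Let $\nu=e^V\mu$ be a probability measure on $S^n$ with $V$ smooth and $\nabla^2V\le\theta\,\mathrm{Ric}$. Then there is a map $\widetilde T:S^n\to S^n$ with $\widetilde T_\#\mu=\nu$ and*
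$$\mathrm{Lip}(\widetilde T)\le C\,(1-\theta+1/n)^{-1/2}.$$

**Proposition 1** (Sharpness)**.** *Let $0<\theta<1$, $s>0$ and $L<(1-\theta)^{-1/2}$. For all large $n$, there is a smooth target on $S^n$ with $\nabla^2V\le\theta\kappa g$ and $\|J_{\nabla V}\|\le s^2\kappa^2$ that is not an $L$-Lipschitz image of $\mu$. Consequently, $\nabla^2V\le\mathrm{Ric}$ implies no dimension-free Lipschitz bound.*

*Proofs.* See Appendices B.1 and B.2.

### 5.2. Gauge-Equivariant Generation over $SU(N)^E$

Let $d,N\ge2$. Let $E$ be the links of a box in $\mathbb Z^d$, or of a periodic lattice with sides of length at least $3$. Give $SU(N)$ the metric $\mathrm{Re}\,\mathrm{Tr}(X^*Y)$, for which $\kappa=N/2$. The Yang–Mills measure in 't Hooft scaling is $\nu\propto e^V\mu$, where
$$V(U)=N\sum_p\beta_p\,\mathrm{Re}\,\mathrm{Tr}\,U_p.\tag{6}$$
Here $U_p$ is the holonomy around the plaquette $p$, and the Wilson action has $\beta_p=\beta$.

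Call two links adjacent if they share a plaquette, and let $\ell(e,f)$ be the resulting graph distance. Let $T^{e,r}$ be the Harmonic Sampling map obtained by keeping only the plaquettes whose links all lie within distance $r$ of $e$. This map reads and moves only the links of that patch.

**Theorem 4** (Uniform Trivializing Map)**.** *Suppose $|\beta_p|\le1/(32(d-1))$ for every $p$. Then $T$ is a gauge-equivariant diffeomorphism that sends Haar measure to $\nu$. For every $N$ and every lattice size, the following hold.*

*(a) $T$ and $T^{-1}$ are $3$-Lipschitz.*

*(b) $\|\partial T_e/\partial U_f\|\le3e^{-\ell(e,f)/6}$, and the same bound holds for $T^{-1}$.*

*(c) For every $U$ and $r\ge1$,*
$$N^{-1/2}\,\|T_e(U)-T^{e,r}_e(U)\|_F\le C_d\,e^{-r/7},$$
*where $C_d$ depends only on $d$.*

*Proof.* See Appendix B.3.

By (c), each output link can be computed to normalized accuracy $\epsilon$ on a patch of radius $O_d(\log(1/\epsilon))$, whatever $N$ and the volume are.

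Part (a) also controls the entire Langevin spectrum. Let $\lambda_k(\nu)$ be the $k$-th eigenvalue of $-\Delta-\nabla V\cdot\nabla$. Applying the min–max principle to $f\mapsto f\circ T$, as in Milman (2018), gives
$$\lambda_k(\mu)/9\le\lambda_k(\nu)\le9\lambda_k(\mu)\qquad\text{for every }k.$$

## 6. Conclusion and Future Work

Under an explicit Hessian bound, Harmonic Sampling remains well conditioned on symmetric spaces of arbitrarily high dimension. At strong coupling, it trivializes lattice Yang–Mills theory by a local, equivariant, bi-Lipschitz map, uniformly in the rank and the volume. On spheres, its nonlinear variant reaches the Bakry–Émery threshold with the optimal order.

**Future Work.** We have not reached the full range $\theta<1$ on general symmetric spaces. Our gauge result does not cover weak coupling or the continuum limit. It also does not bound the cost of evaluating the harmonic expansion on a patch, which still grows with $N$.

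## Impact Statement

This work is a theoretical study of sampling methods. We foresee no direct societal risks.

# Appendix

## A. Proofs for Dimension-Free Harmonic Sampling

Theorems 1 and 2 are invariant under rescaling the metric, so we take $\kappa=1$ in A.2–A.4.

In these subsections, when we apply the maximum principle to a tensor at a point, we extend the test vectors by radial parallel transport. Their first covariant derivatives and their Laplacians then vanish at that point. At a first contact with a time-dependent upper barrier $z$, the tested value of $\mathcal D$ is therefore at least $z'$.

### A.1. Proof of Lemma 1 (Gradient Bound)

Fix $x$, let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $x$, and choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $w=\nabla V(x)$. We use two standard facts about restricted roots (Helgason, 1978, Chapter VII).

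- The nonzero eigenvalues of $J_w$ are among the numbers $\alpha(w)^2$, where $\alpha$ ranges over the restricted roots.
- If $h_\alpha\in\mathfrak a$ is dual to $\alpha$, there are nonzero $X\in\mathfrak p$ and $Y\in\mathfrak k$ with $[h_\alpha,X]=|\alpha|^2Y$, $[h_\alpha,Y]=-|\alpha|^2X$ and $[X,Y]=h_\alpha$.

By the second fact, $h_\alpha$ and $X$ span a Lie triple system. It is tangent to a complete totally geodesic surface of constant curvature $|\alpha|^2$. That surface is covered by a round sphere, so the unit-speed geodesic in the direction $h_\alpha$ has period $l=2\pi/|\alpha|$.

Let $f$ be the restriction of $V$ to this geodesic. Since $f''\le\theta\kappa$,
$$0=f(\pm l)-f(0)\le\pm lf'(0)+\theta\kappa l^2/2.$$
Hence $|\alpha(w)|=|\alpha|\,|f'(0)|\le\pi\theta\kappa$ for every $\alpha$. □

### A.2. Proof of Lemma 2 (Evolution of the Score)

We have $\partial_\tau u=\Delta u+|w|^2$. Since $\mathrm{Ric}=g$ is parallel, the Bochner and Lichnerowicz commutation formulas read
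$$\nabla\Delta u=\Delta w-w,\qquad\nabla^2\Delta u=\Delta H+2Q-2H.$$
Also $\nabla|w|^2=2\nabla_ww$. The Ricci identity $(\nabla_vH)w-(\nabla_wH)v=R(v,w)w$ gives
$$\nabla^2|w|^2=2H^2+2\nabla_wH+2S.$$
These identities yield $\mathcal Dw=-w$ and the first formula of Eq. 2.

Because $R$ is parallel and $\nabla_{e_i}w=He_i$,
$$(\mathcal DS)(v,v)=2R(v,\mathcal Dw,w,v)-2\sum_iR(v,He_i,He_i,v).$$
This is the second formula.

Finally, $(a,b)\mapsto R(v,a,b,v)$ is symmetric and positive semidefinite. Therefore
$$2|R(v,e_i,He_i,v)|\le\eta^{-1}R(v,He_i,He_i,v)+\eta R(v,e_i,e_i,v).$$
Summing over $i$ and using $\mathrm{Ric}=g$ proves Eq. 3. □

### A.3. Proof of Theorem 1 (Dimension-Free Harmonic Sampling)

By increasing $\theta$ and $s$ slightly and passing to the limit at the end, we may assume $s>0$ and $\nabla^2V<\theta g$.

Put $\eta(\tau)=se^{-\tau}$. Since $\mathcal DS\le-2S$, the maximum principle gives
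$$0\le S\le\eta^2g.\tag{7}$$

**The barrier.** Set $z_0=\theta+s/2$ and $\gamma=3s/2+2s^2$, so that $A=1-z_0-\gamma$. Define
$$p(\tau)=A+2\gamma e^{-\tau}+(z_0-\gamma)e^{-2\tau},\qquad z=-\frac{p'}{2p}.$$
Then
$$-p'/2=e^{-\tau}\big[\gamma(1-e^{-\tau})+z_0e^{-\tau}\big]\ge\eta/2.$$
Thus $p$ decreases strictly from $1$ to $A$, and
$$z(0)=z_0,\qquad z\ge\eta/2,\qquad\int_0^\infty z\,d\tau=-\tfrac12\log A.\tag{8}$$
Direct differentiation gives $z'=2z^2-2z+\gamma e^{-\tau}/p$. Hence
$$z'>2z^2-2z+\tfrac32\eta+2\eta^2\qquad(\tau>0).\tag{9}$$

**The Hessian bound.** Let $Z=H+S/(2\eta)$. By Eq. 2 and $\eta'=-\eta$,
$$\mathcal DZ=2H^2+2S+\Big(2Q-\frac D\eta\Big)-2Z+\frac S{2\eta}.$$
Eqs. 3 and 7 then give
$$\mathcal DZ\le2H^2-2Z+\big(\tfrac32\eta+2\eta^2\big)g.\tag{10}$$

Initially $Z<zg$. Suppose this first fails at some time $\tau>0$. At that time $Z\le zg$ everywhere, and $Zv=zv$ for a unit vector $v$ at some point. So
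$$Hv=\big(z-S/(2\eta)\big)v.$$
By Eqs. 7 and 8, the operator in parentheses lies between $0$ and $z$. Hence $|Hv|\le z$. The maximum principle and Eq. 10 now give
$$z'\le(\mathcal DZ)(v,v)\le2z^2-2z+\tfrac32\eta+2\eta^2,$$
which contradicts Eq. 9. Therefore $H\le Z\le zg$ for all $\tau$.

**The map.** Along a trajectory of Eq. 1, the vector $\xi_\tau=d\Phi_\tau(v)$ satisfies $\nabla_\tau\xi=-H\xi$. Thus $\partial_\tau|\xi|^2\ge-2z|\xi|^2$, and Eq. 8 gives $|\xi_\tau|\ge A^{1/2}|v|$. Every $\Phi_\tau^{-1}$ is therefore $A^{-1/2}$-Lipschitz, and so is $T$.

For the last assertion, take $\theta=1/10$. Lemma 1 allows $s=\pi/10$, and then $A>0.07>1/16$. □

### A.4. Proof of Theorem 2 (Weighted Bounds)

As before, assume that $s>0$ and that the Hessian bound in Eq. 4 is strict. Keep $\eta$ and $z$ from A.3, so that Eq. 7 holds.

The weight $W$ is parallel. It commutes with $S$ and $Q$, which are block diagonal because the curvature tensor of a product has no mixed components. Hence $G=WHW^{-1}$ satisfies
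$$\mathcal DG=2G^2+2S+2Q-2G.$$

For unit vectors $a,b$ at the same point, put
$$y=\frac{S(a,a)+S(b,b)}{4\eta}\in[0,\eta/2],\qquad F=\langle Ga,b\rangle+y.$$
Apply Eq. 3 to $a+b$ and $a-b$, with opposite signs, and add. This gives
$$2Q(a,b)\le\frac{D(a,a)+D(b,b)}{2\eta}+\eta.$$
Also $\mathcal Dy=-y-\big(D(a,a)+D(b,b)\big)/(2\eta)$.

Initially $F<z$. At a first contact we would have $F\le z$ for all unit pairs, and hence $\|G\|\le z$. For a pair with $F=z$, we would obtain
$$z'\le\mathcal DF\le2z^2+2\eta^2-2(z-y)-y+\eta\le2z^2-2z+\tfrac32\eta+2\eta^2.$$
This contradicts Eq. 9. We conclude that
$$\|WHW^{-1}\|\le z(\tau)\qquad\text{for all }\tau.\tag{11}$$

**Part (a).** With $\xi_\tau=d\Phi_\tau(v)$, we have $\nabla_\tau(W\xi)=-G\,W\xi$. Eqs. 8 and 11 give
$$A^{1/2}|Wv|\le|W\,d\Phi_\tau(v)|\le A^{-1/2}|Wv|.\tag{12}$$
Letting $\tau\to\infty$ proves (a).

**Part (b).** The conditions in Eq. 4 are convex in $V$, because $w\mapsto R(v,w,w,v)$ is convex. They therefore hold for $V^\lambda=V+\lambda(V'-V)$, $0\le\lambda\le1$. Let $u^\lambda$ and $\Phi^\lambda$ be the associated objects, and put $\varphi=\partial_\lambda u^\lambda$.

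Then $\mathcal D\varphi=0$ and $\varphi_0=V'-V$. Differentiating in space gives
$$\mathcal D\nabla\varphi=(2H-1)\nabla\varphi.$$
By Eq. 11, $\mathcal D|W\nabla\varphi|^2\le(4z-2)|W\nabla\varphi|^2$. The maximum principle and Eq. 8 yield
$$\sup|W\nabla\varphi_\tau|\le A^{-1}e^{-\tau}\sup|W\nabla(V'-V)|.\tag{13}$$

Fix $x$ and $\tau$, and let $x_\lambda=(\Phi^\lambda_\tau)^{-1}(x)$. Differentiating Eq. 1 in $\lambda$ and using variation of constants gives
$$\partial_\lambda x_\lambda=\int_0^\tau\big(d\Phi^\lambda_t(x_\lambda)\big)^{-1}\,\nabla\varphi_t\big(\Phi^\lambda_t(x_\lambda)\big)\,dt.$$
By Eqs. 12 and 13,
$$|W\partial_\lambda x_\lambda|\le A^{-3/2}\sup|W\nabla(V'-V)|.$$
Project this curve to $\mathcal M_j$, integrate over $\lambda$, and let $\tau\to\infty$. Undoing the rescaling of the metric produces the factor $\kappa^{-1}$. □

## B. Proofs for Hyperspheres and Gauge Fields

### B.1. Proof of Theorem 3 (Full Bakry–Émery Range on Spheres)

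Throughout, $c$ and $C$, with or without subscripts, denote positive absolute constants. Notation introduced here is local to this subsection.

**The flow.** Solve Eq. 5 with $\rho_0=e^V$. The maximum principle keeps $\rho$ between its initial extrema. The equation is therefore uniformly parabolic and has a smooth solution for all time (Ladyzhenskaya et al., 1968).

Put $q=\rho^{-1/(n+1)}$ and $G=|\nabla q|^2$. Then
$$\partial_\tau q=q^2\Delta q-nqG.\tag{14}$$
The density $\rho$ satisfies the continuity equation with velocity $(n+1)q\nabla q$. Let $\Psi_\tau$ be the flow of this velocity, so that $(\Psi_\tau)_\#\nu=\rho_\tau\mu$. Define
$$\mathcal L=\partial_\tau-q^2\Delta+2nq\nabla_{\nabla q}.$$

By Lemma 1, $|\nabla\log q|\le\pi$ at time zero. Since $\int\rho\,d\mu=1$, the function $q$ takes the value $1$ at every time. As the sphere has diameter $\pi$, we get $e^{-\pi^2}\le q\le e^{\pi^2}$, first at time zero and then at all times.

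**Step 1: decay of the gradient.** Set $P=q\Delta q-nG$. Bochner's formula and the bound $|\nabla^2q|^2\ge(\Delta q)^2/n$ give
$$\begin{aligned}\mathcal LG&=-2q^2|\nabla^2q|^2-2(n-1)q^2G+4qG\Delta q-2nG^2\\&\le-\tfrac2nP^2-2c_0nG,\end{aligned}$$
where $c_0=e^{-2\pi^2}/2$. Put $\epsilon(\tau)=\pi e^{\pi^2}e^{-c_0n\tau}$. The maximum principle gives $G\le\epsilon^2$, and we record
$$G\le\epsilon^2,\qquad|q-1|\le\pi\epsilon,\qquad\mathcal L\Big(\frac G\epsilon\Big)\le-\frac{2P^2}{n\epsilon},\qquad n\int_0^\infty\epsilon\,d\tau\le C.\tag{15}$$

**Step 2: the convexity tensor.** Let $b=\nabla^2q+qg$ and $h=\mathrm{tr}\,b=\Delta q+nq$. At time zero,
$$b=q\Big(g-\frac{\nabla^2V}{n+1}+\frac{dV\otimes dV}{(n+1)^2}\Big)\ge\delta qg,$$
where
$$\delta=1-\theta\,\frac{n-1}{n+1}\ge\max\Big(1-\theta,\frac2{n+1}\Big).\tag{16}$$

On the unit sphere, $\nabla b$ is totally symmetric and $\nabla^2h=\Delta b+hg-nb$. Put $\mathcal E=q^2+G$. Then $\nabla\mathcal E=2b\nabla q$, and Eq. 14 reads $\partial_\tau q=q^2h-nq\mathcal E$.

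Let $e_1$ be a unit eigenvector of $b$ with eigenvalue $\phi$. A subscript $1$ on a function denotes covariant differentiation along $e_1$. The identities above give
$$\begin{aligned}(q^2h)_{11}+q^2h&=q^2(\Delta b)_{11}-nq^2\phi+4qq_1h_1+(2q_1^2+2q\phi)h,\\(q\mathcal E)_{11}+q\mathcal E&=2q(\nabla_{\nabla q}b)_{11}+\phi\mathcal E+4q_1^2\phi+2q\phi^2-2q^2\phi.\end{aligned}$$
Since $\partial_\tau b=\nabla^2\partial_\tau q+(\partial_\tau q)g$, it follows that
$$(\mathcal Lb)_{11}=4qq_1h_1+2q_1^2h+2q\phi(h-n\phi)-n\phi G-4nq_1^2\phi.\tag{17}$$

**Step 3: a lower barrier.** Let $a(\tau)$ solve
$$a'/a=2n(1-a)-C_1n\epsilon,\qquad a(0)=c\delta,\tag{18}$$
with $C_1$ to be chosen. Define the function
$$\phi=a\,e^{G/\epsilon},\qquad\psi=\log\phi.$$
Since $G/\epsilon\le\epsilon\le C$, we can fix $c<1$ so that $b>\phi g$ at time zero. Note that $0<a<1$ at all times. We claim that $b>\phi g$ at all times.

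Suppose instead that $B=b-\phi g$ first acquires a unit null vector $e_1$, at some point and some positive time. Then $e_1$ is an eigenvector of $b$ with eigenvalue $\phi$, so Eq. 17 applies. Also $(\partial_\tau B)_{11}\le0$ and $(\nabla B)_{11}=0$ there.

Extend $e_1$ to a vector field $X$ with $\nabla X=(q_1/q)\,\mathrm{Id}$ at that point. The function $B(X,X)$ has a minimum there. Using $Be_1=0$ and $\sum_k(\nabla_kB)_{1k}=h_1-\phi_1$, we get
$$0\le q^2\Delta\big(B(X,X)\big)=q^2(\Delta B)_{11}+4qq_1(h_1-\phi_1)+2q_1^2(h-n\phi).$$
Hence
$$(\mathcal Lb)_{11}-\mathcal L\phi\le4qq_1(h_1-\phi_1)+2q_1^2(h-n\phi).$$
Substituting Eq. 17 cancels the terms $4qq_1h_1+2q_1^2h$ and leaves
$$\mathcal L\phi/\phi\ge2q(h-n\phi)-nG-2nq_1^2+4qq_1\psi_1.$$

We now use the three relations
$$\mathcal L\psi=\mathcal L\phi/\phi+q^2|\nabla\psi|^2,\qquad q^2\psi_1^2+4qq_1\psi_1\ge-4G,\qquad qh=P+nG+nq^2.$$
Together they give
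$$\mathcal L\psi\ge2nq(q-\phi)+2P-(n+4)G.$$
On the other hand, Eq. 15 gives $\mathcal L\psi\le a'/a-2P^2/(n\epsilon)$. It also gives $a\le\phi\le a+C\epsilon$, and therefore
$$|q(q-\phi)-(1-a)|\le C\epsilon.\tag{19}$$
Since $2P+2P^2/(n\epsilon)\ge-n\epsilon/2$, we conclude that
$$a'/a\ge2n(1-a)-C_2n\epsilon,$$
with $C_2$ independent of $C_1$. Taking $C_1=2C_2$ contradicts Eq. 18 and proves the claim.

**Step 4: the map.** By Step 3 and Eq. 19, the derivative of the velocity satisfies
$$(n+1)\big(q\nabla^2q+dq\otimes dq\big)\ge-(n+1)q(q-\phi)g\ge-(n+1)(1-a+C\epsilon)g.$$
Integrating Eq. 18 and using $a<1$ gives
$$2n\int_0^\infty(1-a)\,d\tau\le\log(1/\delta)+C.$$
The differential inequality used at the end of A.3 now yields
$$\mathrm{Lip}(\Psi_\tau^{-1})\le C\delta^{-(n+1)/(2n)}\le C'\delta^{-1/2},$$
where the last step uses $\delta\ge2/(n+1)$.

The map $\Psi_\tau^{-1}$ pushes $\rho_\tau\mu$ to $\nu$, and $\rho_\tau\to1$ uniformly by Eq. 15. By Arzelà–Ascoli, these maps converge uniformly along a sequence of times tending to infinity. The limit $\widetilde T$ has the same Lipschitz bound and satisfies $\widetilde T_\#\mu=\nu$. Finally, Eq. 16 gives $\delta\ge(1-\theta+1/n)/2$. □

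### B.2. Proof of Proposition 1 (Sharpness)

For $r>0$, choose a smooth even function $f_r$ with $0\le f_r''\le\theta$, with bounded derivative, and with $f_r(y)=\theta y^2/2$ on $[-r,r]$.

On $S^n$, put $y=\sqrt{n-1}\,x_1$ and $V=f_r(y)+\text{const}$. Since $\nabla^2x_1=-x_1g$ and $yf_r'(y)\ge0$,
$$\nabla^2V=f_r''(y)\,dy\otimes dy-yf_r'(y)g\le\theta(n-1)g.$$
Moreover $\|J_{\nabla V}\|\le(n-1)\|f_r'\|_\infty^2$, which is at most $s^2(n-1)^2$ for large $n$.

Under $\nu$, the variable $y$ has density proportional to
$$e^{f_r(y)}\big(1-y^2/(n-1)\big)_+^{(n-2)/2}.$$
By dominated convergence, $\mathrm{Var}_\nu(y)\to(1-\theta)^{-1}$ when first $n\to\infty$ and then $r\to\infty$.

If $\nu$ were an $L$-Lipschitz image of $\mu$, the spherical Poincaré inequality would give $\mathrm{Var}_\nu(y)\le L^2(n-1)/n$. For $r$ large and fixed, this fails for all large $n$. Letting $\theta\uparrow1$ proves the last assertion. □

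### B.3. Proof of Theorem 4 (Uniform Trivializing Map)

Gauge transformations are isometries that preserve $V$, so $T$ is equivariant. It remains to verify Eq. 4. Put $\bar\beta=1/(32(d-1))$, and recall that $\kappa=N/2$. Each link lies in at most $2(d-1)$ plaquettes.

**Jacobi operator.** As a function of the link $f$, the potential is $N\,\mathrm{Re}\,\mathrm{Tr}(U_f\Sigma_f)$ plus a constant, where $\|\Sigma_f\|_{\rm op}\le2(d-1)\bar\beta=1/16$. In the right-invariant trivialization, $\nabla_fV$ is the traceless part of
$$\tfrac N2\big((U_f\Sigma_f)^*-U_f\Sigma_f\big).$$
This matrix has operator norm at most $N/16$. Removing its trace changes no commutator and does not increase its Frobenius norm. Thus
$$\tfrac12\big|[v,\nabla_fV]\big|\le\tfrac\kappa8|v|,\qquad|\nabla_fV|\le\tfrac\kappa8\sqrt N.\tag{20}$$
Since $J_{\nabla V}$ is block diagonal, we may take $s=1/8$.

**Hessian.** A second derivative of $\mathrm{Re}\,\mathrm{Tr}\,U_p$ along geodesics inserts two Lie algebra elements $X,Y$ into a product of unitaries. By Cauchy–Schwarz, its modulus is at most $|X||Y|$. The $(f,f')$ block of $\nabla^2V$ therefore has norm at most $N\bar\beta$ times the number of plaquettes containing both links. Every row sum and column sum of these block norms is at most
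$$4\cdot2(d-1)N\bar\beta=\kappa/2.$$

Suppose that $\omega_f/\omega_{f'}\le e^{1/6}$ for all adjacent links. The Schur test then gives Eq. 4 with $\theta=e^{1/6}/2$. For these values,
$$A=1-\tfrac12e^{1/6}-\tfrac14-\tfrac1{32}>\tfrac19.$$

**Parts (a) and (b).** Apply Theorem 2(a) with $W=\mathrm{Id}$ to obtain (a). For (b), take $\omega_{f'}=\exp(\ell(f',f)/6)$ and apply the weighted bound to a vector supported on the link $f$.

**Part (c).** Let $V'$ be the potential defining $T^{e,r}$. It is obtained by setting some $\beta_p$ to zero, so it satisfies the same bounds. The gradient $\nabla_f(V-V')$ vanishes when $\ell(e,f)<r$, and it satisfies Eq. 20 otherwise.

Theorem 2(b), with $\omega_f=\exp(-\ell(e,f)/6)$, gives
$$\mathrm{dist}\big(T_e(U),T_e^{e,r}(U)\big)\le\frac{27\sqrt N}8\Big(\sum_{f:\ \ell(e,f)\ge r}\exp\big(-\ell(e,f)/3\big)\Big)^{1/2}.$$
At most $C_d(1+j)^d$ links lie within distance $j$ of $e$. The right side is therefore at most $C_d\sqrt N\exp(-r/7)$. Frobenius distance is bounded by geodesic distance, which proves (c). □
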